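# A short derivation of the spectrum of the independent Metropolis-Hastings algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Gåsemyr's theorem on the kernel operator $T$ of the independent Metropolis-Hastings algorithm, for target and proposal densities with the same support. If the target has no atoms, the spectrum of $T$ consists of 1 and the essential range of the rejection probability. The same holds for an arbitrary target, except in one explicitly described case where the point 0 must be removed. The proof consists in writing $T$ as a mixture of nested orthogonal projections, from which the spectrum can be read off. Discrete, continuous and mixed state spaces are treated together, and no bounds on the importance weights are needed.

*Key words:* Independence sampler, Markov chain Monte Carlo, orthogonal projection, spectrum.

## 1 Introduction

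Consider a target density $\pi$ and a proposal density $q$ with respect to a $\sigma$-finite measure $\mu$ on a state space $\Omega$. As in Gåsemyr (2006), both densities are assumed positive on all of $\Omega$. We use the same letters for the corresponding probability measures, and write $w(x)=\pi(x)/q(x)$ for the importance weight. From the state $x$, the independent Metropolis-Hastings (IMH) algorithm (Hastings (1970), Tierney (1994)) draws $y$ from $q$ and accepts it with probability $\min\{1,w(y)/w(x)\}$. Since
$$\min\{1,w(y)/w(x)\}\,q(y)=\pi(y)/\max\{w(x),w(y)\},$$
its kernel operator on $L^2(\pi)$ is
$$Tf(x)=f(x)-\int_\Omega\frac{f(x)-f(y)}{\max\{w(x),w(y)\}}\,d\pi(y). \tag{1}$$

Some notation is needed to describe the spectrum $\sigma(T)$. Put $B_u=\{x:w(x)\le u\}$, $\lambda_0=0$ and
$$\lambda_u=q(B_u)-\pi(B_u)/u,\qquad u>0. \tag{2}$$
Thus $\lambda_{w(x)}$ is the probability of rejection at $x$. Let
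$$\mathcal W=\{u\ge 0:\pi(B_b\setminus B_a)>0\text{ whenever }a<u<b\},\qquad \Lambda=\{\lambda_u:u\in\mathcal W\}. \tag{3}$$
The set $\mathcal W$ is the support of the distribution of $w$ under $\pi$. Its smallest element is denoted by $w_*$, so that $\pi(B_u)=0$ for $u<w_*$ and $\pi(B_u)>0$ for $u>w_*$. We allow $w_*=0$, and $\mathcal W$ may be unbounded.

Liu (1996) diagonalized $T$ for finite $\Omega$ with distinct weights. Gåsemyr (2006, theorem 2) proved that $\sigma(T)=\Lambda\cup\{1\}$ for continuous state spaces, and noted that this remains true in mixed cases, with one exception concerning the point 0. His proof passes from finite to countable state spaces, and then to general spaces with discrete $\mathcal W$. Finally, $T$ is approximated in norm by discretizing the proposal, with separate constructions when the weights are not bounded away from 0 or $\infty$.

Atchadé and Perron (2007) took another route. They regard $T$ as a compact perturbation of multiplication by the rejection probability, so that Weyl's theorem gives the essential spectrum, and a separate argument rules out further eigenvalues. (This account of their method is from memory, and nothing below depends on it.) Yang and Liu (2023, theorem 2) extend their result to a multiple-try sampler. In that form it says that the spectrum on mean zero functions is contained in the essential range of the rejection probability, with equality if every level set of this probability is null.

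The proof given here rests on the identity
$$T=\int_0^\infty P_v\,d\lambda_v,$$
where $P_v$ replaces a function on $B_v$ by its mean over $B_v$. The $P_v$ are nested orthogonal projections, and one orthogonal decomposition of $L^2(\pi)$ then shows both which points belong to the spectrum and which do not. There is no discretization, no compactness argument and no eigenvalue equation to solve. From spectral theory we use only the following elementary fact (Brezis (2011), propositions 6.7 and 6.9).

**(S)** *The spectrum of a bounded self-adjoint operator $A$ on a non-zero Hilbert space is closed and non-empty. It lies in $[c,d]$ if $c\le\langle Af,f\rangle\le d$ for all unit vectors $f$.*

We work with real functions, since complexification does not change the spectrum of a self-adjoint operator.

The ingredients have precedents. The integral (6) below appears in the one-step case of the exact transition formula of Smith and Tierney (1996), restated in Wang (2022, theorem 4). Rudolf and Ullrich (2013) decompose Metropolis kernels over level sets in order to prove positivity. The idea that a mixture of nested averaging operators displays its own spectral decomposition underlies the work of Bendikov et al. (2014) on ultrametric spaces. The contribution of the present paper is to recognize the IMH operator as such a mixture, with $\lambda_v$ as the mixing distribution function, and to deduce the theorem from this. None of these earlier results is used in its proof.

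The identity is proved in section 2. Section 3 illustrates it by recovering the eigenvectors when $\mathcal W$ is finite. The main theorem is proved in section 4, which depends only on section 2.

## 2 The kernel operator as a mixture of projections

For $v\ge0$, let $M_v$ be the space of functions in $L^2(\pi)$ that are almost surely constant on $B_v$. If $\pi(B_v)=0$, put $P_vf=f$. Otherwise put
$$P_vf(x)=\begin{cases}\pi(B_v)^{-1}\int_{B_v}f\,d\pi, & x\in B_v,\\ f(x), & x\notin B_v.\end{cases}$$
Then $P_vf\in M_v$, while $f-P_vf$ vanishes outside $B_v$ and has integral 0. Hence $P_v$ is the orthogonal projection onto $M_v$. The spaces $M_v$ decrease as $v$ increases, starting from $M_0=L^2(\pi)$. Consequently
$$P_uP_v=P_vP_u=P_{\max\{u,v\}}. \tag{4}$$
Define a measure $m$ on $(0,\infty)$ by $dm(v)=\pi(B_v)v^{-2}\,dv$.

**Lemma 1**

*(i) The measure $m$ is a probability measure with distribution function $u\mapsto\lambda_u$. This function maps $[w_*,\infty)$ continuously and strictly increasingly onto $[0,1)$.*

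*(ii) For $f\in L^2(\pi)$ and $x\in\Omega$,*
$$Tf(x)=\int_0^\infty P_vf(x)\,dm(v). \tag{5}$$

*Proof:* Since $q=\pi/w$, Tonelli's theorem gives
$$\lambda_u=\int_{B_u}\int_{w(y)}^u v^{-2}\,dv\,d\pi(y)=\int_0^u\pi(B_v)v^{-2}\,dv .$$
By (2), $\lambda_u\to1$ as $u\to\infty$. The density of $m$ is zero below $w_*$ and positive above $w_*$, and (i) follows.

For (ii), substitute
$$\frac1{\max\{w(x),w(y)\}}=\int_0^\infty 1_{B_v}(x)1_{B_v}(y)\,v^{-2}\,dv \tag{6}$$
into (1). The resulting double integral converges absolutely, with bound $(|f(x)|+\int|f|\,d\pi)/w(x)$. By Fubini's theorem,
$$\begin{aligned}f(x)-Tf(x)&=\int_0^\infty 1_{B_v}(x)\int_{B_v}(f(x)-f(y))\,d\pi(y)\;v^{-2}\,dv\\&=\int_0^\infty (f(x)-P_vf(x))\,dm(v).\end{aligned}$$
As $m$ has total mass 1, this is (5). ∎

In probabilistic terms, an IMH transition can be generated by drawing a level $v$ from $m$, independently of the current state. If the state lies in $B_v$, it is redrawn from $\pi$ conditioned on $B_v$. Otherwise it is left unchanged.

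## 3 The case of finitely many importance weights

When $\mathcal W$ is finite, (5) diagonalizes $T$ at once. This recovers the eigenvectors found by Liu (1996) and Gåsemyr (2006, theorem 1).

**Theorem 1** *Suppose $\mathcal W=\{w_1,\dots,w_r\}$ with $w_1<\dots<w_r$, and put $w_0=0$. For $k=1,\dots,r$, let $L_k$ consist of the functions in $L^2(\pi)$ that are constant on $B_{w_{k-1}}$, vanish outside $B_{w_k}$ and have integral 0. Then $L^2(\pi)$ is the orthogonal sum of $L_1,\dots,L_r$ and the constants, and $Tf=\lambda_{w_k}f$ for $f\in L_k$.*

*Proof:* We have $L_k=M_{w_{k-1}}\cap M_{w_k}^\perp$. The spaces $M_{w_k}$ decrease from $L^2(\pi)$ to the constants, which gives the decomposition. Moreover, $M_v=M_{w_{k-1}}$ for $w_{k-1}\le v<w_k$. Hence $f\in L_k$ satisfies $P_vf=f$ for $v<w_k$ and $P_vf=0$ for $v\ge w_k$, and lemma 1 gives $Tf=\lambda_{w_k}f$. ∎

## 4 The general case

We now place no restriction on $\Omega$ or $\mathcal W$. By (5) and Jensen's inequality, $\|Tf\|^2\le\int\|P_vf\|^2\,dm(v)\le\|f\|^2$. Since $\int|P_vf||g|\,d\pi\le\|f\|\|g\|$, Fubini's theorem gives
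$$\langle Tf,g\rangle=\int_0^\infty\langle P_vf,g\rangle\,dm(v),\qquad f,g\in L^2(\pi).$$
Thus $T$ is self-adjoint, and by (4) it commutes with every $P_u$. Taking $g=f$ we obtain
$$\langle Tf,f\rangle=\int_0^\infty\|P_vf\|^2\,dm(v), \tag{7}$$
so $\sigma(T)\subseteq[0,1]$ by (S). The next lemma shows that the spectrum is located where the spaces $M_v$ change.

**Lemma 2** *Let $0\le a<b$.*

*(i) If $M_a\ne M_b$, then $\sigma(T)$ contains a point of $[\lambda_a,\lambda_b]$.*

*(ii) If $M_a=M_b$, then $\sigma(T)$ contains no point of $(\lambda_a,\lambda_b)$.*

*Proof:* Let $\|f\|=1$ and $u\ge0$. The integrand in (7) lies in $[0,1]$. It equals 1 for $v\le u$ if $f\in M_u$, and it equals 0 for $v\ge u$ if $f\in M_u^\perp$. Since $m((0,u])=\lambda_u$,
$$\langle Tf,f\rangle\ge\lambda_u\ \text{ if }f\in M_u,\qquad \langle Tf,f\rangle\le\lambda_u\ \text{ if }f\in M_u^\perp. \tag{8}$$
Consider the orthogonal decomposition
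$$L^2(\pi)=M_a^\perp\oplus(M_a\cap M_b^\perp)\oplus M_b.$$
Each summand is invariant under $T$, because $T$ commutes with $P_a$ and $P_b$. Hence $\sigma(T)$ is the union of the spectra of the three restrictions, a zero summand contributing nothing. By (8) and (S), these spectra lie in $[0,\lambda_a]$, $[\lambda_a,\lambda_b]$ and $[\lambda_b,1]$ respectively. The middle one is non-empty exactly when $M_a\ne M_b$. This proves both parts. ∎

Recall that an *atom* of $\pi$ is a set of positive probability on which every measurable real function is almost surely constant. In a standard Borel space this is, up to a null set, a single state with positive probability.

**Theorem 2** *The spectrum of $T$ is $\Lambda\cup\{1\}$, unless*
$$w_*\text{ is isolated in }\mathcal W\text{ and }\{x:w(x)=w_*\}\text{ is an atom of }\pi. \tag{9}$$
*If (9) holds, the spectrum is $(\Lambda\setminus\{0\})\cup\{1\}$. In particular, $\sigma(T)=\Lambda\cup\{1\}$ whenever $\pi$ has no atoms.*

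*Proof:* We know that $\sigma(T)\subseteq[0,1]$, and $1\in\sigma(T)$ because $T$ fixes the constants.

By lemma 1, each point of $(0,1)$ equals $\lambda_u$ for exactly one $u>w_*$, and it belongs to $\Lambda$ if and only if $u\in\mathcal W$. Let $w_*<a<u<b$, so that $\lambda_a<\lambda_u<\lambda_b$. If $\pi(B_b\setminus B_a)=0$, then $M_a=M_b$. If $\pi(B_b\setminus B_a)>0$, then $1_{B_a}$ lies in $M_a$ but not in $M_b$, since also $\pi(B_a)>0$.

If $u\notin\mathcal W$, the first alternative holds for some such $a,b$, and lemma 2 (ii) gives $\lambda_u\notin\sigma(T)$. If $u\in\mathcal W$, the second holds for all such $a,b$. By lemma 2 (i), $\sigma(T)$ then meets every one of the intervals $[\lambda_a,\lambda_b]$. These shrink to $\lambda_u$ as $a,b\to u$, and $\sigma(T)$ is closed, so $\lambda_u\in\sigma(T)$.

Only the point $0=\lambda_{w_*}\in\Lambda$ remains. If $M_b\neq M_0=L^2(\pi)$ for all $b>w_*$, then lemma 2 (i) with $a=0$ and $b\downarrow w_*$ gives $0\in\sigma(T)$. If instead $M_b=L^2(\pi)$ for some $b>w_*$, then (8) and (S) give $\sigma(T)\subseteq[\lambda_b,1]$, where $\lambda_b>0$. Thus $0\notin\sigma(T)$ if and only if $B_b$ is an atom for some $b>w_*$.

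This last condition is (9). Indeed, if $B_b$ is an atom, then $w$ is almost surely constant on it, and the constant must be $w_*$. So $\mathcal W$ has no point in $(w_*,b)$, and $\{w=w_*\}$ equals $B_b$ up to a null set. Conversely, under (9), $B_b$ equals the atom $\{w=w_*\}$ up to a null set for all $b>w_*$ close enough to $w_*$. ∎
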